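\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sol}{\mathcal{S}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\argmin}{argmin}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Stochastic Subdifferential Inclusions without Averaging:\\ Dimension-Free Bounds at Every Time}
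\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the objective value at a prescribed time along a stochastic differential inclusion driven by $\partial\varphi$. Here $\varphi$ is any proper, convex and lower semicontinuous function on $\R^d$ that attains its minimum. For a constant, possibly degenerate, diffusion matrix $\sigma$, the expected optimality gap at every time $t>0$ is at most $d(x_0;\argmin\varphi)^2/(4t)+\frac9{16}\|\sigma\|^2$, and the gap has exponential tails. The expected gap satisfies a bound of the same order for the multiplicative noise obtained by sampling smooth convex losses with a small stepsize. For a general bounded Lipschitz coefficient $\sigma(x)$ a logarithmic factor appears, and no dimension-free bound can avoid it. For deterministic coefficients that are Lipschitz in time and space and square integrable in time, the expected values converge to the minimum.

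The proofs couple the process with a slightly slower copy of itself. This coupling has a discrete counterpart when stepsizes are drawn uniformly at random. We apply it to the stochastic forward--backward method for i.i.d.\ convex losses, with a gradient step on a smooth part and a proximal step on a Lipschitz part. On bounded domains, its last iterate then has expected gap $\mathcal O(1/\sqrt n)$ for all $n$, with no logarithm, no dependence on the dimension and no knowledge of the horizon.
\end{abstract}

\section{Introduction}

Consider a proper, convex and lower semicontinuous function $\varphi\colon\R^d\to\R\cup\{\infty\}$ with $\Sol:=\argmin\varphi\neq\emptyset$, and write $\Delta\varphi:=\varphi-\min\varphi$. By the regularization theorem of Br\'ezis \cite{Brezis}, the solution of $-x'(t)\in\partial\varphi(x(t))$ starting from $x_0\in\cl\dom\varphi$ satisfies
\begin{equation}\label{eq:brezis}
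\Delta\varphi(x(t))\le\frac{d(x_0;\Sol)^2}{2t},\qquad \Big\|\frac{d^+x}{dt}(t)\Big\|\le\frac{d(x_0;\Sol)}{t},\qquad t>0.
\end{equation}
These estimates hold at every time, and they involve neither the dimension nor any regularity constant of $\varphi$.

We ask what remains of \eqref{eq:brezis} for the stochastic differential inclusion (SDI)
\begin{equation}\label{SDI}
dX_t\in-\partial\varphi(X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0\in\cl\dom\varphi,
\end{equation}
which models stochastic first-order methods in continuous time. Garrido, P\'erez-Aros and Staudigl \cite{GPS} showed that \eqref{SDI} is well posed for every $\varphi$, including those whose domain has empty interior. For square-integrable noise they proved convergence of the trajectory and a rate for the value at its time average. For the value $\varphi(X_t)$ itself they obtained convergence of the lower limit. They obtained convergence in expectation under an additional bound on $\E\|\partial^0\varphi(X_t)\|^2$, where $\partial^0\varphi$ is the subgradient of least norm \cite[Theorem 5.2]{GPS}.

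The difficulty is that noise destroys the monotonicity of the values. Estimates at a fixed time are usually derived by applying It\^o's formula to $\varphi$, which requires a Lipschitz gradient \cite{MFA} or a compatibility condition between the noise and the second derivative of the potential \cite{Gess}. When $\sigma$ is a multiple of the identity, one can instead use that the law of $X_t$ is a Wasserstein gradient flow \cite{ASZ}. This structure is lost for anisotropic or degenerate noise. Finally, the argument of Shamir and Zhang \cite{SZ}, which passes from averages to the last iterate in discrete time, produces here the divergent integral $\int_0^t\|\sigma\|^2(t-s)^{-1}ds$.

Our first contribution is a stochastic version of both estimates in \eqref{eq:brezis}. For every $\varphi$, every constant matrix $\sigma$ and $X_0=x_0$, we prove
\begin{equation}\label{eq:intro}
\E\,\Delta\varphi(X_t)\le\frac{d(x_0;\Sol)^2}{4t}+\frac9{16}\|\sigma\|^2,\qquad
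V(t)^2\le\frac{d(x_0;\Sol)^2}{t^2}+\frac{5\|\sigma\|^2}{4t},
\end{equation}
where $V(t)$ is the speed of the law of $X_t$ in the quadratic Wasserstein distance. The constant $1/4$ is optimal, and $9/16$ cannot be lowered below $1/2$. We also prove an exponential tail bound for $\Delta\varphi(X_t)$.

Our second contribution concerns deterministic coefficients $\sigma(t,x)$. The first bound in \eqref{eq:intro} persists, up to constants, for the noise generated by sampling smooth convex losses with a small stepsize. For a general bounded $\kappa$-Lipschitz coefficient $\sigma(x)$, the noise term is multiplied by $1+\log(1+2\kappa^2t)$, and this logarithm is necessary in a dimension-free bound. If $\sigma$ is Lipschitz in $(t,x)$ and square integrable in time, then $\E\varphi(X_t)\to\min\varphi$ with no further condition on $\varphi$. An example shows that square integrability alone does not suffice.

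Our third contribution transfers the method to algorithms, where the cost of returning the last iterate has been studied intensively. For the stochastic subgradient method, a logarithmic loss occurs with the usual stepsizes \cite{SZ,HLPR}, and an unbounded loss persists for constant stepsizes already in dimension two \cite{BCCP}. Schedules tuned to one horizon remove the loss \cite{JNN,ZG,LZ}, but no fixed stepsize sequence removes it for all horizons \cite{KS}. Methods that build averaging into the iteration avoid the problem \cite{Cutkosky}. For smooth losses and proximal methods with constant stepsizes, the dimension-free rates of \cite{ASSK,GCKP,VFA} contain a factor $\log n$, while the bounds of \cite{Opt} depend on the dimension. We show that multiplying each stepsize by an independent uniform variable gives the last iterate of the stochastic forward--backward method a dimension-free bound without logarithm, at all iterations. This covers proximal stochastic gradient descent and the stochastic proximal point method. It does not cover explicit steps on nonsmooth losses, or deterministic stepsizes.

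The common idea is to compare the process with a copy running at speed $\lambda<1$. Convexity turns the difference of speeds into a difference of objective values, while the noises can be matched at a cost of order $(1-\lambda)^2$. Comparisons of heat flows at two different times are known from the study of curvature-dimension bounds \cite{BGL,Kuwada}, and rescaling time to obtain regularity goes back to \cite{BenCra}. Randomly scaled steps were used for another purpose in \cite{ZC}. We are not aware of an earlier use of these devices to bound the last value of a convex objective.

The paper is arranged as follows. Section \ref{sec:prelim} collects notation and basic estimates, and Section \ref{sec:speeds} proves the comparison inequality. Section \ref{sec:additive} treats additive noise, and Section \ref{sec:mult} treats multiplicative and vanishing noise. Section \ref{sec:discrete} is devoted to the discrete method.

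\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $d(x;C)$ for the distance from $x$ to a set $C$. The quadratic Wasserstein distance $W_2(\mu,\mu')$ is the infimum of $(\E\|\zeta-\zeta'\|^2)^{1/2}$ over random vectors with laws $\mu$ and $\mu'$. Throughout, $\varphi$ is proper, convex and lower semicontinuous, with $\Sol\ne\emptyset$. In proofs we normalize $\min\varphi=0$.

\subsection{Notions in convex analysis}

For $\eta>0$, the Moreau envelope is $\varphi_\eta(x):=\min_z\{\varphi(z)+\|x-z\|^2/(2\eta)\}$, and the minimizer is $\prox_{\eta\varphi}(x)$. The function $(\eta,x)\mapsto\varphi_\eta(x)$ is of class $\mathcal C^1$, the gradient $\nabla\varphi_\eta$ is $1/\eta$-Lipschitz, and
\begin{equation}\label{eq:moreau}
\nabla\varphi_\eta(x)=\frac{x-\prox_{\eta\varphi}(x)}\eta\in\partial\varphi(\prox_{\eta\varphi}(x)),\qquad
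\partial_\eta\varphi_\eta(x)=-\frac12\|\nabla\varphi_\eta(x)\|^2 .
\end{equation}
For a differentiable convex function $f$, put $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. If $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D_f(x,y),\qquad
\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle .
\end{equation}
These facts are standard; see \cite{BC,Brezis} for background.

\subsection{Solutions of the SDI}

Let $B$ be an $\ell$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The initial value $X_0\in\cl\dom\varphi$ is $\mathcal F_0$-measurable and square integrable. The following assumption is in force until the end of Section \ref{sec:mult}.

\begin{assumption}\label{ass:sigma}
We have $\varphi=f+g$, where $f$ is convex with Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. The coefficient $\sigma\colon\R_+\times\R^d\to\R^{d\times\ell}$ is deterministic, and there are continuous functions $\kappa,\nu\colon\R_+\to\R_+$ such that, for all $x,y\in\R^d$ and $0\le s\le t$,
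\begin{enumerate}[label=\alph*)]
\item $\|\sigma(t,x)-\sigma(t,y)\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle+\kappa(t)^2\|x-y\|^2$;
\item $\|\sigma(t,x)-\sigma(s,x)\|\le\int_s^t\nu(\tau)\,d\tau$.
\end{enumerate}
\end{assumption}

The choice $f=0$ is allowed, so the assumption does not restrict $\varphi$. With this choice, a) says that $\sigma(t,\cdot)$ is $\kappa(t)$-Lipschitz. A nonzero $f$ is used only in Theorem \ref{thm:mult}(a).

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\dom\varphi-\dom\varphi)$. We use the following form of \cite[Theorem 3.2 and Proposition 5.1]{GPS}. These results rest on \cite[Theorem 4.19 and Proposition 6.36]{PR}.

\begin{proposition}\label{prop:sol}
There is a pathwise unique pair $(X,Y)$ of continuous adapted processes with the following properties. The process $X$ takes values in $\cl\dom\varphi$, the process $Y$ has locally bounded variation, and
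\begin{equation}\label{eq:decomp}
X_t=X_0-Y_t+\int_0^t\Pi\sigma(s,X_s)\,dB_s .
\end{equation}
Almost surely, $\varphi(X)$ is locally integrable and, for every continuous path $\alpha$ with $\varphi(\alpha)$ locally integrable,
\begin{equation}\label{eq:svi}
\langle X_s-\alpha_s,dY_s\rangle\ge\big(\varphi(X_s)-\varphi(\alpha_s)\big)\,ds\quad\text{as measures}.
\end{equation}
\end{proposition}

The orthogonal martingale in the definition of solution of \cite{GPS} cancels $(I-\Pi)\sigma$, which is why only $\Pi\sigma$ appears in \eqref{eq:decomp}. Replacing $\sigma$ by $\Pi\sigma$ changes neither $X$ nor $Y$, and it increases none of the norms in our statements. We therefore assume $\sigma=\Pi\sigma$ in proofs. By the Yamada--Watanabe theorem in the form of \cite{Kurtz}, pathwise uniqueness implies that the law of $X$ is determined by $\varphi$, $\sigma$ and the law of $X_0$.

Inequality \eqref{eq:svi} can be strengthened. Apply it to $X+\theta(\alpha-X)$, use the convexity of $g$, divide by $\theta$ and let $\theta\downarrow0$. This gives
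\begin{equation}\label{eq:svi2}
\langle X_s-\alpha_s,dY_s\rangle\ge\big(\varphi(X_s)-\varphi(\alpha_s)+D_f(\alpha_s,X_s)\big)\,ds .
\end{equation}

We denote the law of $X_t$ by $\mu_t$, and we set
\[
F(t):=\E\,\Delta\varphi(X_t),\qquad q(t):=\E\|\sigma(t,X_t)\|^2,\qquad r(t):=\big(\E\, d(X_t;\Sol)^2\big)^{1/2},
\]
\[
V(t):=\limsup_{s\uparrow t}\frac{W_2(\mu_s,\mu_t)}{t-s}.
\]
By Fatou's lemma and the continuity of the paths, $F\colon\R_+\to[0,\infty]$ is lower semicontinuous. Hence
\begin{equation}\label{eq:lsc}
F(t)\le\liminf_{a\uparrow t}\frac1{t-a}\int_a^tF(s)\,ds,\qquad t>0 .
\end{equation}

\subsection{Estimates for averages and envelopes}

Part (a) below is the usual energy estimate. Part (b) is a continuous-time form of the argument in \cite{SZ}. Its bound blows up as $\eta\downarrow0$ when $q(t)>0$.

\begin{lemma}\label{lem:basic}
For every $t>0$ we have $\E\sup_{s\le t}\|X_s\|^2<\infty$, and the following statements hold.
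\begin{enumerate}[label=(\alph*)]
\item If $0\le a<t$ and $z$ is $\mathcal F_a$-measurable and square integrable, with $\E\,\Delta\varphi(z)<\infty$, then
\begin{equation}\label{eq:energyz}
\frac12\E\|X_t-z\|^2+\int_a^tF(s)\,ds\le\frac12\E\|X_a-z\|^2+(t-a)\E\,\Delta\varphi(z)+\frac12\int_a^tq(s)\,ds .
\end{equation}
In particular, $F$ is locally integrable and
\begin{equation}\label{eq:energy}
\frac12r(t)^2+\int_a^tF(s)\,ds\le\frac12r(a)^2+\frac12\int_a^tq(s)\,ds .
\end{equation}
\item Let $\eta>0$ and $v_s:=\nabla\varphi_{t+\eta-s}(X_s)$. Almost surely,
\begin{equation}\label{eq:envpath}
\varphi_\eta(X_t)-\min\varphi\le\frac{d(X_0;\Sol)^2}{2(t+\eta)}+\frac12\int_0^t\frac{\|\sigma(s,X_s)\|^2}{t+\eta-s}\,ds+N_t-\frac12\int_0^t\|v_s\|^2ds,
\end{equation}
where $N_t:=\int_0^t\langle v_s,\Pi\sigma(s,X_s)\,dB_s\rangle$ has mean zero.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{eq:svi} give, for $s\ge a$,
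\[
\tfrac12d\|X_s-z\|^2\le\big(\varphi(z)-\varphi(X_s)+\tfrac12\|\sigma(s,X_s)\|^2\big)ds+\langle X_s-z,\sigma(s,X_s)dB_s\rangle .
\]
First take $a=0$ and a fixed $z\in\Sol$. Since $\sigma$ has linear growth, localization and the Burkholder--Davis--Gundy and Gr\"onwall inequalities give the moment bound. The stochastic integrals in the lemma are therefore martingales, and \eqref{eq:energyz} follows by taking expectations. The choice $z=\proj_\Sol(X_a)$ gives \eqref{eq:energy}.

For (b), put $c(s)=t+\eta-s$. Mollify $\varphi_{c(s)}(x)$ in $x$, apply It\^o's formula, bound the Hessian by $I/c(s)$, and remove the mollification. By \eqref{eq:moreau},
\[
d\varphi_{c(s)}(X_s)\le\frac12\|v_s\|^2ds-\langle v_s,dY_s\rangle+\frac{\|\sigma(s,X_s)\|^2}{2c(s)}\,ds+dN_s .
\]
For $\alpha_s=\prox_{c(s)\varphi}(X_s)$ we have $X_s-\alpha_s=c(s)v_s$ and $\varphi(X_s)-\varphi(\alpha_s)\ge c(s)\|v_s\|^2$. Thus \eqref{eq:svi} yields $\langle v_s,dY_s\rangle\ge\|v_s\|^2ds$. It remains to integrate and to use $\varphi_{t+\eta}(X_0)\le d(X_0;\Sol)^2/(2(t+\eta))$.
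\end{proof}

\section{The SDI at Two Speeds}\label{sec:speeds}

The following theorem bounds the value at the end of an interval by the average over that interval.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:sigma} hold, let $0\le a<t$, and put $K:=\max_{[a,t]}\kappa^2$. Then
\begin{equation}\label{eq:main}
F(t)+\frac{t-a}2V(t)^2\le\frac{e^{2K(t-a)}}{t-a}\int_a^t\Big[F(s)+c\Big(\tfrac12\sqrt{q(s)}+(s-a)\nu(s)\Big)^2\Big]ds
\end{equation}
with $c=1$. If $\sigma$ does not depend on $x$, one may take $K=0$ and $c=1/2$. In particular, $\E\varphi(X_t)<\infty$ for every $t>0$.
\end{theorem}

\begin{proof}
By restarting the inclusion at time $a$, we may assume $a=0$. Fix $\lambda\in(0,1)$. Let $(X^\lambda,Y^\lambda)$ be the solution, driven by the same Brownian motion $B$, of
\[
dX^\lambda_s\in-\lambda\,\partial\varphi(X^\lambda_s)\,ds+\sqrt\lambda\,\sigma(\lambda s,X^\lambda_s)\,dB_s,\qquad X^\lambda_0=X_0 .
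\]
The process $(X_{\lambda s})_{s\ge0}$ solves the same inclusion with the Brownian motion $\lambda^{-1/2}B_{\lambda s}$. By uniqueness in law, $X^\lambda_s$ has law $\mu_{\lambda s}$. In particular, $\E\varphi(X_s^\lambda)=F(\lambda s)$.

Put $Z_s=X_s-X^\lambda_s$ and
\[
\Gamma_s=\langle\nabla f(X_s)-\nabla f(X^\lambda_s),Z_s\rangle=D_f(X_s,X_s^\lambda)+D_f(X_s^\lambda,X_s).
\]
Apply \eqref{eq:svi2} to $X$ with $\alpha=X^\lambda$. Apply it also to $X^\lambda$, whose potential is $\lambda\varphi$, with $\alpha=X$. Since $\lambda<1$ and $D_f\ge0$, the sum of the two inequalities gives
\begin{equation}\label{eq:drift}
\langle Z_s,dY_s-dY^\lambda_s\rangle\ge\big[(1-\lambda)\big(\varphi(X_s)-\varphi(X^\lambda_s)\big)+\lambda\Gamma_s\big]ds .
\end{equation}
The diffusion coefficient of $Z$ is
\[
\Sigma_s=R_s+\sqrt\lambda\big(\sigma(\lambda s,X_s)-\sigma(\lambda s,X^\lambda_s)\big),\qquad R_s:=\sigma(s,X_s)-\sqrt\lambda\,\sigma(\lambda s,X_s).
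\]
For $s\le t$, Assumption \ref{ass:sigma} yields
\begin{equation}\label{eq:noise}
\frac12\|\Sigma_s\|^2\le c\|R_s\|^2+\lambda\Gamma_s+K\|Z_s\|^2,\qquad
\big(\E\|R_s\|^2\big)^{1/2}\le(1-\sqrt\lambda)\sqrt{q(s)}+\int_{\lambda s}^s\nu(\tau)\,d\tau,
\end{equation}
with $c=1$. If $\sigma$ does not depend on $x$, then $\Sigma_s=R_s$, so \eqref{eq:noise} holds with $c=1/2$ and $K=0$.

Let $\rho(s)=e^{2K(t-s)}$, apply It\^o's formula to $\frac12\rho(s)\|Z_s\|^2$, and use \eqref{eq:drift} and \eqref{eq:noise}. The terms containing $\Gamma_s$ cancel, and so do those containing $K\|Z_s\|^2$. Since $Z_0=0$ and $W_2(\mu_{\lambda t},\mu_t)^2\le\E\|Z_t\|^2$, taking expectations gives
\begin{equation}\label{eq:twospeeds}
\frac12W_2(\mu_{\lambda t},\mu_t)^2+(1-\lambda)\int_0^t\rho(s)\big(F(s)-F(\lambda s)\big)ds\le c\int_0^t\rho(s)\,\E\|R_s\|^2ds .
\end{equation}
All these integrals are finite by Lemma \ref{lem:basic}.

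Because $\rho$ is nonincreasing and $F\ge0$, a change of variables shows that
\[
\int_0^t\rho(s)F(\lambda s)\,ds\le\frac1\lambda\int_0^{\lambda t}\rho(s)F(s)\,ds .
\]
As $\rho\ge1$ on $[0,t]$, it follows that
\[
\int_0^t\rho(s)\big(F(s)-F(\lambda s)\big)ds\ge\int_{\lambda t}^tF(s)\,ds-\frac{1-\lambda}\lambda\int_0^t\rho(s)F(s)\,ds .
\]
Insert this in \eqref{eq:twospeeds}, divide by $(1-\lambda)^2t$, and use $\rho\le e^{2Kt}$:
\[
\frac t2\Big(\frac{W_2(\mu_{\lambda t},\mu_t)}{t-\lambda t}\Big)^2+\frac1{t-\lambda t}\int_{\lambda t}^tF(s)\,ds\le\frac{e^{2Kt}}t\int_0^t\Big[\frac{F(s)}\lambda+c\,\frac{\E\|R_s\|^2}{(1-\lambda)^2}\Big]ds .
\]
Let $\lambda\uparrow1$. By \eqref{eq:lsc}, the upper limit of the left side is at least $\frac t2V(t)^2+F(t)$. The bound for $(\E\|R_s\|^2)^{1/2}$ in \eqref{eq:noise}, divided by $1-\lambda$, converges to $\frac12\sqrt{q(s)}+s\nu(s)$ uniformly on $[0,t]$. This proves \eqref{eq:main}.
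\end{proof}

\section{Additive Noise}\label{sec:additive}

We now prove \eqref{eq:intro}, together with a concentration bound at a fixed time.

\begin{theorem}\label{thm:additive}
Let $\sigma$ be a constant matrix with $\|\sigma\|\le\bar\sigma$. For every $t>0$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle V(t)^2\le\frac{\E\,d(X_0;\Sol)^2}{t^2}+\frac{5\bar\sigma^2}{4t}$.
\item $\displaystyle\E\,\Delta\varphi(X_t)\le\frac{\E\,d(X_0;\Sol)^2}{4t}+\frac9{16}\bar\sigma^2$.
\item There is a universal constant $C$ such that, if $X_0=x_0$ is deterministic and $\bar\sigma>0$, then
\[
\Prob\Big(\Delta\varphi(X_t)\ge\frac{d(x_0;\Sol)^2}t+6\bar\sigma^2y\Big)\le Ce^{-y}\qquad\text{for all }y\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Use Theorem \ref{thm:main} with $a=0$, $K=0$, $\nu=0$ and $c=1/2$, and bound $\int_0^tF$ by \eqref{eq:energy}. We obtain
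\begin{equation}\label{eq:three}
F(t)+\frac t2V(t)^2+\frac{r(t)^2}{2t}\le\frac{r(0)^2}{2t}+\frac58\bar\sigma^2,
\end{equation}
which implies (a).

The function $d(\cdot\,;\Sol)$ is $1$-Lipschitz, so $r(a)\le r(t)+W_2(\mu_a,\mu_t)$. Divide \eqref{eq:energy} by $t-a$ and let $a\uparrow t$. Since $V(t)<\infty$, \eqref{eq:lsc} gives
\[
F(t)\le r(t)V(t)+\frac12\bar\sigma^2\le\frac t2V(t)^2+\frac{r(t)^2}{2t}+\frac12\bar\sigma^2 .
\]
Adding this inequality to \eqref{eq:three} proves (b).

For (c), we repeat the last argument with sublevel sets in place of $\Sol$. The process $X_{ts}/(\bar\sigma\sqrt t)$ solves an inclusion of the same type, with potential $\bar\sigma^{-2}\varphi(\bar\sigma\sqrt t\,\cdot)$. We may therefore assume $t=\bar\sigma=1$. For $y\ge0$, put
\[
\Lambda=\tfrac12d(x_0;\Sol)^2,\quad S_y=\{\varphi\le\Lambda+y\},\quad r_y(s)=\big(\E\,d(X_s;S_y)^2\big)^{1/2},\quad \zeta_s=(\varphi(X_s)-\Lambda)_+ .
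\]
Below, $C$ denotes universal constants.

\emph{Step 1: $X_1$ is close to $S_y$.} In \eqref{eq:envpath}, the quadratic variation of $N$ is at most $\int\|v_s\|^2ds$. The exponential supermartingale inequality therefore gives
\[
\E\exp(\varphi_\eta(X_1))\le\sqrt{2/\eta}\;e^\Lambda,\qquad0<\eta\le1 .
\]
Let $z=\proj_\Sol(x_0)$. By It\^o's formula and \eqref{eq:svi}, the drift of $\|X_s-z\|^4$ is at most $6\|X_s-z\|^2ds$. Together with \eqref{eq:energyz}, this gives $\E\|X_1-z\|^4\le C(1+\Lambda)^2$.

If $\varphi_\eta(x)\le\Lambda+y$, then $\prox_{\eta\varphi}(x)\in S_y$ and $d(x;S_y)^2\le2\eta(\Lambda+y)$. In all cases $d(x;S_y)\le\|x-z\|$. By the Cauchy--Schwarz and Markov inequalities,
\[
r_y(1)^2\le2\eta(\Lambda+y)+C(1+\Lambda)\,\eta^{-1/4}e^{-y/2}.
\]
Choose $\eta=e^{-2y/5}$. Since $V(1)^2\le C(1+\Lambda)$ by (a), we get
\begin{equation}\label{eq:close}
V(1)\,r_y(1)\le C(1+\Lambda)(1+y)e^{-y/5}.
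\end{equation}

\emph{Step 2: an energy estimate for $S_y$.} We claim that, for $0\le a<1$,
\begin{equation}\label{eq:level}
\int_a^1\E(\zeta_s-y)_+\,ds\le\frac12\big(r_y(a)^2-r_y(1)^2\big)+\frac12\int_a^1\Prob(\zeta_s>y)\,ds .
\end{equation}
The function $\frac12(d(\cdot\,;S_y)-\epsilon)_+^2$ is half the squared distance to a closed convex set. Its mollification at scale $\epsilon/2$ has Hessian at most $I$, and this Hessian vanishes on $S_y$. As $\epsilon\downarrow0$, the gradients of the mollified functions converge uniformly to $x-\proj_{S_y}(x)$. Apply It\^o's formula to these functions and let $\epsilon\downarrow0$. With $\alpha_s=\proj_{S_y}(X_s)$, we obtain
\[
\tfrac12\,d\big(d(X_s;S_y)^2\big)\le\langle X_s-\alpha_s,dX_s\rangle+\tfrac12\mathbf 1_{\{\zeta_s>y\}}\,ds .
\]
By \eqref{eq:svi}, $\langle X_s-\alpha_s,dY_s\rangle\ge(\zeta_s-y)_+\,ds$. Taking expectations proves \eqref{eq:level}.

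\emph{Step 3: integration over the levels.} For $R>0$ and $u\ge0$, let $H_R(u)=\int_0^Re^{y/6}(u-y)_+\,dy$. Integration by parts shows that $\int_0^Re^{y/6}\mathbf 1_{\{u>y\}}dy\le u+\frac16H_R(u)$. Multiply \eqref{eq:level} by $e^{y/6}$ and integrate over $[0,R]$. All terms are finite, and $\E\zeta_s\le F(s)$, so
\[
\frac{11}{12}\int_a^1\E H_R(\zeta_s)\,ds\le\frac12\int_0^Re^{y/6}\big(r_y(a)^2-r_y(1)^2\big)dy+\frac12\int_a^1F(s)\,ds .
\]
The function $H_R$ is continuous and nondecreasing, so $s\mapsto\E H_R(\zeta_s)$ is lower semicontinuous. Also, $r_y(a)\le r_y(1)+W_2(\mu_a,\mu_1)$. Divide by $1-a$, let $a\uparrow1$, and use (b) and \eqref{eq:close}:
\[
\frac{11}{12}\E H_R(\zeta_1)\le\int_0^Re^{y/6}V(1)r_y(1)\,dy+C(1+\Lambda)\le C(1+\Lambda).
\]
As $R\to\infty$, $H_R(u)$ increases to $36(e^{u/6}-1-u/6)$. Since $\E\zeta_1\le C(1+\Lambda)$, we conclude that $\E e^{\zeta_1/6}\le C(1+\Lambda)\le Ce^{\Lambda/6}$. Hence $\E\exp((\varphi(X_1)-2\Lambda)/6)\le C$, and Markov's inequality proves (c).
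\end{proof}

\begin{example}\label{ex:constants}
Let $d=\ell=1$ and $\varphi(x)=b|x|$ with $b>0$. If $\sigma=0$, $x_0>0$ and $b=x_0/(2t)$, then $\varphi(X_t)=x_0^2/(4t)$. Thus the constant $1/4$ in (b) is optimal. If $\sigma\ne0$, then $X_t$ converges in law to the density proportional to $\exp(-2b|x|/\sigma^2)$. Under this density, $\varphi$ is exponentially distributed with mean $\sigma^2/2$. Hence $9/16$ cannot be replaced by a number below $1/2$, and the exponential order of the tail in (c) cannot be improved.
\end{example}

\begin{remark}
The proof of (b) uses It\^o's formula only for the squared norm. It therefore applies unchanged in a separable Hilbert space when $\nabla\varphi$ is Lipschitz and $\sigma$ is Hilbert--Schmidt. For a general $\varphi$ on such a space, let $X^\eta$ be the solution associated with $\varphi_\eta$, which has the same minimizers and minimum value. Since $\varphi_\eta$ increases to $\varphi$ as $\eta\downarrow0$, Fatou's lemma shows that (b) holds for any limit in probability of $X^\eta_t$.
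\end{remark}

\section{Multiplicative and Vanishing Noise}\label{sec:mult}

The exponential factor in Theorem \ref{thm:main} stays bounded on intervals of length $1/\kappa^2$. We use that theorem on a final interval of this length, and Lemma \ref{lem:basic}(b) before it.

\begin{proposition}\label{prop:general}
Let Assumption \ref{ass:sigma} hold, and let $0<\delta\le t$ satisfy $2\delta\max_{[t-\delta,t]}\kappa^2\le1$. Then
\begin{equation}\label{eq:general}
F(t)\le e\Big[\frac{r(0)^2}{2t}+\int_0^t\frac{q(s)}{\max\{t-s,\delta\}}\,ds+2\delta\int_{t-\delta}^t\nu(s)^2ds\Big].
\end{equation}
\end{proposition}

\begin{proof}
Put $a=t-\delta$. By Theorem \ref{thm:main},
\[
F(t)\le\frac e\delta\int_a^t\Big[F(s)+\frac12q(s)+2\delta^2\nu(s)^2\Big]ds .
\]
Apply \eqref{eq:energyz} with $z=\prox_{\delta\varphi}(X_a)$, and then \eqref{eq:envpath} at time $a$ with $\eta=\delta$. This gives
\[
\frac1\delta\int_a^tF(s)\,ds\le\E\varphi_\delta(X_a)+\frac1{2\delta}\int_a^tq(s)\,ds\le\frac{r(0)^2}{2t}+\frac12\int_0^t\frac{q(s)}{\max\{t-s,\delta\}}\,ds .
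\]
The two inequalities together imply \eqref{eq:general}.
\end{proof}

We first consider coefficients that do not depend on time.

\begin{theorem}\label{thm:mult}
Let $\sigma=\sigma(x)$ and $t>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\varphi=f+g$ as in Assumption \ref{ass:sigma}, and suppose that
\begin{equation}\label{eq:sampling}
\|\sigma(x)-\sigma(y)\|^2\le\tfrac12D_f(x,y)\qquad\text{for all }x,y\in\R^d .
\end{equation}
Then, for every $x^\star\in\Sol$,
\[
\E\,\Delta\varphi(X_t)\le\frac{5\,\E\,d(X_0;\Sol)^2}{4t}+3\|\sigma(x^\star)\|^2 .
\]
\item If $\sigma$ is $\kappa$-Lipschitz and $\|\sigma(x)\|\le\bar\sigma$ for all $x$, then
\[
\E\,\Delta\varphi(X_t)\le e\Big[\frac{\E\,d(X_0;\Sol)^2}{2t}+\bar\sigma^2\big(1+\log(1+2\kappa^2t)\big)\Big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assumption \ref{ass:sigma} holds with $\kappa=\nu=0$. Since $-\nabla f(x^\star)\in\partial g(x^\star)$, we have $D_f(x,x^\star)\le\Delta\varphi(x)$. Writing $\sigma_\star=\|\sigma(x^\star)\|$, we deduce from \eqref{eq:sampling} that $q\le2\sigma_\star^2+F$. Then \eqref{eq:energy} gives $\int_0^tF\le r(0)^2+2\sigma_\star^2t$. By Theorem \ref{thm:main},
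\[
tF(t)\le\int_0^t\Big(F(s)+\frac14q(s)\Big)ds\le\frac54\int_0^tF(s)\,ds+\frac12\sigma_\star^2t\le\frac54r(0)^2+3\sigma_\star^2t .
\]

(b) Apply Proposition \ref{prop:general} with $f=0$, $\nu=0$ and $\delta=t/(1+2\kappa^2t)$. The first integral in \eqref{eq:general} is at most $\bar\sigma^2(1+\log(t/\delta))$.
\end{proof}

\begin{remark}
Let $f=\frac1\ell\sum_{i=1}^\ell f_i$, where each $f_i$ is convex with $L$-Lipschitz gradient. In the diffusion model of proximal stochastic gradient descent with stepsize $\gamma$, the columns of $\sigma$ are $\sqrt{\gamma/\ell}\,(\nabla f_i-\nabla f)$. By \eqref{eq:coco}, condition \eqref{eq:sampling} holds whenever $4L\gamma\le1$. Part (a) then applies for every regularizer $g$, and it involves the variance only at a minimizer.
\end{remark}

The logarithm in part (b) cannot be replaced by a function of smaller order.

\begin{example}\label{ex:log}
On $\R^{1+N}$, with coordinates $(u,x_1,\dots,x_N)$, take $\ell=1$ and
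\[
\varphi(u,x)=|u|+\frac12\sum_{k=1}^N2^kx_k^2,\qquad\sigma(u,x)=\big(0,\chi(2u),\chi(4u),\dots,\chi(2^Nu)\big)^\top,
\]
where $\chi(v)=(1-|2v-3|)_+$. At most one entry of $\sigma$ is nonzero at any point. Thus $\|\sigma\|\le1$, and $\sigma$ is Lipschitz with constant $\kappa=2^{N+1}$. Start from $(1,0)$, which lies at distance $1$ from $\Sol$. Then $u=1-s$ for $s\in[0,1]$, and each $x_k$ solves a linear equation. By the It\^o isometry,
\[
F(1)=\frac12\sum_{k=1}^N2^k\int_0^1e^{-2^{k+1}u}\chi(2^ku)^2du=\frac N2\int_1^2e^{-2v}\chi(v)^2dv .
\]
This is of order $\log\kappa$.
\end{example}

We next turn to square-integrable noise. Put $\sigma_\infty(t):=\sup_x\|\sigma(t,x)\|$. For deterministic Lipschitz coefficients, part (a) below removes the hypothesis on subgradients from \cite[Theorem 5.2(c)]{GPS}.

\begin{theorem}\label{thm:vanishing}
Let Assumption \ref{ass:sigma} hold, and suppose that $\int_0^\infty\sigma_\infty(t)^2dt<\infty$.
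\begin{enumerate}[label=(\alph*)]
\item If $\kappa$ and $\nu$ are bounded, then $\E\varphi(X_t)\to\min\varphi$ as $t\to\infty$.
\item If $t\kappa(t)^2$ is bounded and $\int_0^\infty t^2\nu(t)^2dt<\infty$, then $\E\,\Delta\varphi(X_t)=o(1/t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\delta>0$ with $2\delta\sup\kappa^2\le1$, and let $t\to\infty$ in \eqref{eq:general}. Since $q$ is integrable, the first integral tends to zero by dominated convergence. Hence $\limsup_{t\to\infty}F(t)\le2e\delta^2\sup\nu^2$. Now let $\delta\downarrow0$.

(b) Theorem \ref{thm:main} with $a=t/2$ gives a constant $M$, independent of $t$, such that
\[
tF(t)\le M\int_{t/2}^t\big[F(s)+q(s)+s^2\nu(s)^2\big]ds .
\]
By \eqref{eq:energy} and the hypotheses, the integrand is integrable on $\R_+$. The right side therefore tends to zero.
\end{proof}

Part (b) applies to $\sigma(t,x)=(1+t)^{-\beta}\sigma_0(x)$ for every bounded Lipschitz $\sigma_0$ and every $\beta>1/2$. This range is optimal: for $d=1$, $\varphi(x)=x^2/2$, $\sigma_0=1$ and $\beta=1/2$, one has $F(t)\sim1/(4t)$. The next example shows that square integrability alone does not imply the conclusion of (a).

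\begin{example}\label{ex:bursts}
Let $d=\ell=1$, $\varphi(x)=e^{x^4}-1$ and $X_0=0$. Take a smooth function $\chi$ supported in $[0,1]$ with $\int\chi^2=1$, and set
\[
\sigma(t)=\sum_{n\ge1}(2^n\delta_n)^{-1/2}\chi\Big(\frac{n-t}{\delta_n}\Big),\qquad0<\delta_n<1 .
\]
Then $\int_0^\infty\sigma^2=1$, so $\E\sup_t|X_t|^2$ is bounded uniformly in the choice of $(\delta_n)$. Fix $\delta_1,\dots,\delta_{n-1}$ and let $\delta_n\downarrow0$. Since $\varphi'$ is locally bounded, the drift accumulated on $[n-\delta_n,n]$ tends to zero in probability. Hence $X_n$ converges in law to the sum of a random variable and an independent Gaussian variable of variance $2^{-n}$. The expectation of $\varphi$ under this limit law is infinite. By Fatou's lemma, we can choose the $\delta_n$ successively so that $\E\varphi(X_n)\ge n$ for all $n$.
\end{example}

\section{Forward--Backward Methods with Random Stepsizes}\label{sec:discrete}

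Brownian scaling is not available for a discrete method, and uniformly distributed stepsizes provide a substitute. Suppose that $U$ is uniform on $[0,1]$. Then $(U-\epsilon)_+/(1-\epsilon)$ differs from $U$ by at most $\epsilon$, vanishes with probability $\epsilon$, and is otherwise uniform again. A small change of all the stepsizes therefore produces a slower copy of the same Markov chain.

\begin{assumption}\label{ass:discrete}
Let $\xi$ be a random element. We have $\varphi=f+g$, where $f=\E f_\xi$, $g=\E g_\xi$ and $g_\xi=\psi+p_\xi$, and the following conditions hold.
\begin{enumerate}[label=\alph*)]
\item The function $\psi$ is proper, convex and lower semicontinuous.
\item The functions $f_\xi,p_\xi\colon\R^d\to\R$ are convex, $\nabla f_\xi$ is $L$-Lipschitz, and $p_\xi$ is $G$-Lipschitz. Both are jointly measurable in $(\xi,x)$ and integrable for each $x$.
\item There is $x^\star\in\Sol$ such that $\sigma_\star^2:=\E\|\nabla f_\xi(x^\star)-\nabla f(x^\star)\|^2<\infty$.
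\end{enumerate}
\end{assumption}

For $x\in\dom\psi$ and $h>0$, define $T_\xi(h,x):=\prox_{hg_\xi}(x-h\nabla f_\xi(x))$, and put $T_\xi(0,x):=x$. Let $(\xi_k)$ be copies of $\xi$ and let $(U_k)$ be uniform on $[0,1]$, with all these variables independent. Given $\gamma>0$ and $x_0\in\dom\psi$, we consider
\begin{equation}\label{eq:method}
x_{k+1}=T_{\xi_k}(\gamma U_k,x_k),\qquad k\ge0 .
\end{equation}
For $p_\xi=0$ this is proximal stochastic gradient descent. For $f_\xi=0$ it is the stochastic proximal point method. The next lemma plays the role of \eqref{eq:drift} and \eqref{eq:noise}.

\begin{lemma}\label{lem:step}
Let $0\le h'\le h$ with $Lh\le1$, and let $x,x'\in\dom\psi$. Put $w=h-h'$, $x_+=T_\xi(h,x)$ and $x'_+=T_\xi(h',x')$. Then
\begin{equation}\label{eq:step}
\frac12\|x_+-x'_+\|^2+w\big[f_\xi(x)-f_\xi(x')+g_\xi(x_+)-g_\xi(x'_+)\big]\le\frac12\|x-x'\|^2+w^2\|\nabla f_\xi(x)\|^2 .
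\end{equation}
\end{lemma}

\begin{proof}
Let $y=x-h\nabla f_\xi(x)$, $y'=x'-h'\nabla f_\xi(x')$ and $v=\nabla f_\xi(x)-\nabla f_\xi(x')$. Then $y-y'=x-x'-h'v-w\nabla f_\xi(x)$, and so
\begin{align*}
\frac12\|y-y'\|^2&\le\frac12\|x-x'\|^2-h'\langle v,x-x'\rangle+h'^2\|v\|^2-w\langle\nabla f_\xi(x),x-x'\rangle+w^2\|\nabla f_\xi(x)\|^2\\
&\le\frac12\|x-x'\|^2-w\big[f_\xi(x)-f_\xi(x')\big]+w^2\|\nabla f_\xi(x)\|^2 .
\end{align*}
The second line uses \eqref{eq:coco} and convexity. The optimality conditions of the proximal steps give
\[
\langle y-x_+,x_+-x'_+\rangle\ge h\big[g_\xi(x_+)-g_\xi(x'_+)\big],\qquad
\langle y'-x'_+,x'_+-x_+\rangle\ge h'\big[g_\xi(x'_+)-g_\xi(x_+)\big].
\]
These inequalities hold trivially for a zero stepsize. Their sum yields
\[
w\big[g_\xi(x_+)-g_\xi(x'_+)\big]\le\langle y-y',x_+-x'_+\rangle-\|x_+-x'_+\|^2\le\frac12\|y-y'\|^2-\frac12\|x_+-x'_+\|^2,
\]
and \eqref{eq:step} follows.
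\end{proof}

\begin{theorem}\label{thm:discrete}
There is a universal constant $C$ with the following property. If Assumption \ref{ass:discrete} holds and $16L\gamma\le1$, then the iterates \eqref{eq:method} satisfy, for every $z\in\dom\psi$ and every $n\ge1$,
\begin{equation}\label{eq:discrete}
\E\,\Delta\varphi(x_n)\le C\Big(\Delta\varphi(z)+\frac{\|x_0-z\|^2}{\gamma n}+\frac{\Delta\varphi(x_0)}n+\gamma(\sigma_\star^2+G^2)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Moving the linear function $\langle\nabla f(x^\star),\cdot\rangle$ from $f_\xi$ to $\psi$ does not change $T_\xi$. After also subtracting constants, we may assume $\nabla f(x^\star)=0$ and $f(x^\star)=g(x^\star)=0$. Then $0\in\partial g(x^\star)$, so $f\ge0$ and $g\ge0$. Define
\[
a_k=\E f(x_k),\qquad b_k=\E g(x_k),\qquad q_k=\E\|\nabla f_{\xi_k}(x_k)\|^2,\qquad\eta_k=\gamma(3G^2+q_k),
\]
\[
\theta_k(u)=\E\,g_{\xi_k}\big(T_{\xi_k}(\gamma u,x_k)\big),\qquad c_k=\int_0^1(1-u)\theta_k(u)\,du,\qquad m_k=\int_0^1u\,\theta_k(u)\,du .
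\]
Note that $\theta_k(0)=b_k$. Write $\Sigma^2=\sigma_\star^2+G^2$. By \eqref{eq:coco}, $q_k\le2\sigma_\star^2+4La_k$, and hence
\begin{equation}\label{eq:eta}
\gamma q_k\le\eta_k\le3\gamma\Sigma^2+\tfrac14a_k .
\end{equation}

\emph{Step 1: estimates for one iteration.} Lemma \ref{lem:step} with $x=x'=x_k$ shows that
\begin{equation}\label{eq:theta}
u\mapsto\theta_k(u)-\gamma q_ku\quad\text{is nonincreasing on }[0,1].
\end{equation}
Consequently, $m_k-c_k=\int_0^1(2u-1)\theta_k(u)\,du\le\gamma q_k/6\le\eta_k$.

We have $T_\xi(h,x)=\prox_{h\psi}(x-h\nabla f_\xi(x)-hv)$ for some subgradient $v$ of $p_\xi$. Therefore
\begin{equation}\label{eq:near}
\|T_\xi(h,x)-\prox_{h\psi}(x)\|\le h\big(G+\|\nabla f_\xi(x)\|\big).
\end{equation}
On $\dom\psi$, the function $g-g_{\xi_k}$ is $2G$-Lipschitz. It has mean zero at the point $\prox_{\gamma u\psi}(x_k)$, which is independent of $\xi_k$. It follows that
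\[
\big|\E\,g\big(T_{\xi_k}(\gamma u,x_k)\big)-\theta_k(u)\big|\le2\gamma G(G+\sqrt{q_k})\le\eta_k .
\]
Using $g\ge0$ and integrating in $u$, we obtain
\begin{equation}\label{eq:bk}
\theta_k\ge-\eta_k,\qquad m_k\ge-\eta_k,\qquad b_{k+1}\le c_k+m_k+\eta_k\le2c_k+2\eta_k .
\end{equation}
By induction, \eqref{eq:near} shows that each $x_k$ is square integrable. Then \eqref{eq:theta} and \eqref{eq:bk} show that all the quantities defined above are finite.

\emph{Step 2: the averaged estimate.} Put
\[
\mathcal E_n=\varphi(z)+\frac{\|x_0-z\|^2}{\gamma(n+1)}+\frac{\varphi(x_0)}{n+1}+\gamma\Sigma^2,\qquad n\ge0 .
\]
Apply Lemma \ref{lem:step} with $x=x_k$, $h=\gamma U_k$, $x'=z$ and $h'=0$. Take expectations, sum over $k$ and divide by $\gamma$:
\begin{equation}\label{eq:regret}
\sum_{k=0}^n\Big(\frac12a_k+m_k\Big)\le\frac{n+1}2\mathcal E_n+\frac13\sum_{k=0}^n\eta_k .
\end{equation}
We have $m_k\ge-\eta_k$, and $\frac43\eta_k\le4\gamma\Sigma^2+\frac13a_k$ by \eqref{eq:eta}. The terms $a_k$ can therefore be absorbed on the left, which gives
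\begin{equation}\label{eq:sums}
\sum_{k=0}^n(a_k+\eta_k)\le C(n+1)\mathcal E_n .
\end{equation}

\emph{Step 3: the slower chain.} Fix $\epsilon\in(0,1)$ and define
\[
U'_k=\frac{(U_k-\epsilon)_+}{1-\epsilon},\qquad x'_0=x_0,\qquad x'_{k+1}=T_{\xi_k}(\gamma U'_k,x'_k).
\]
Each step of this chain is idle with probability $\epsilon$, and otherwise has the law of a step of \eqref{eq:method}. Hence $x'_k$ has the law of $x_{J_k}$, where $J_k$ is an independent binomial variable with parameters $k$ and $1-\epsilon$. For fixed $k$ and any real sequence $(s_j)$,
\begin{equation}\label{eq:binomial}
\E s_{J_k}=s_k-\epsilon k(s_k-s_{k-1})+\mathcal O(\epsilon^2)\qquad\text{as }\epsilon\downarrow0,
\end{equation}
where the middle term is zero for $k=0$.

The difference $w_k=U_k-U'_k$ is given by
\[
w_k=U_k\quad\text{if }U_k\le\epsilon,\qquad
w_k=\frac{\epsilon(1-U_k)}{1-\epsilon}=\epsilon(1-U'_k)\quad\text{if }U_k>\epsilon .
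\]
It is uniform on $[0,\epsilon]$ and independent of $(\xi_k,x_k,x'_k)$. Apply Lemma \ref{lem:step} to the two chains, take expectations, sum over $k$ and divide by $\gamma$. Since $x_0=x'_0$, we get
\begin{equation}\label{eq:coupled}
\sum_{k=0}^n\Big(\frac\epsilon2\big(a_k-\E a_{J_k}\big)+\E\big[w_kg_{\xi_k}(x_{k+1})\big]-\E\big[w_kg_{\xi_k}(x'_{k+1})\big]\Big)\le\frac{\epsilon^2}3\sum_{k=0}^n\eta_k .
\end{equation}
We expand the last two expectations. By \eqref{eq:theta}, $\theta_k(u)\le b_k+\gamma q_k\epsilon$ for $u\le\epsilon$. Thus
\[
\E\big[w_kg_{\xi_k}(x_{k+1})\big]=\frac{\epsilon\,c_k}{1-\epsilon}-\int_0^\epsilon\frac{\epsilon-u}{1-\epsilon}\,\theta_k(u)\,du\ge\epsilon c_k+\epsilon^2\Big(c_k-\frac{b_k}2\Big)+\mathcal O(\epsilon^3).
\]
Separating the cases $U_k\le\epsilon$ and $U_k>\epsilon$, and using \eqref{eq:binomial},
\begin{align*}
\E\big[w_kg_{\xi_k}(x'_{k+1})\big]&=\frac{\epsilon^2}2\E b_{J_k}+\epsilon(1-\epsilon)\E c_{J_k}\\
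&=\epsilon c_k+\epsilon^2\Big(\frac{b_k}2-c_k-k(c_k-c_{k-1})\Big)+\mathcal O(\epsilon^3).
\end{align*}
Divide \eqref{eq:coupled} by $\epsilon^2$ and let $\epsilon\downarrow0$, with $n$ fixed. This gives
\[
\sum_{k=0}^n\Big(\frac k2(a_k-a_{k-1})+k(c_k-c_{k-1})+2c_k-b_k\Big)\le\frac13\sum_{k=0}^n\eta_k .
\]
After summation by parts, we arrive at the discrete counterpart of \eqref{eq:main}:
\begin{equation}\label{eq:dmain}
\frac n2a_n+(n+2)c_n\le b_0+\sum_{k=0}^{n-1}\Big(\frac12a_k+b_{k+1}-c_k\Big)+\frac13\sum_{k=0}^n\eta_k .
\end{equation}

\emph{Step 4: conclusion.} We have $b_0\le\varphi(x_0)$, and $b_{k+1}-c_k\le m_k+\eta_k$ by \eqref{eq:bk}. The quantity $(n+1)\mathcal E_n$ is nondecreasing in $n$. Hence \eqref{eq:regret} and \eqref{eq:sums} bound the right side of \eqref{eq:dmain} by $C(n+1)\mathcal E_n$. Add the inequality $a_n\le C(n+1)\mathcal E_n$ from \eqref{eq:sums}, and divide by $n+2$. This yields $\frac12a_n+c_n\le C\mathcal E_n$.

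By \eqref{eq:bk} and \eqref{eq:eta}, $c_n\ge\frac12b_{n+1}-\frac14a_n-3\gamma\Sigma^2$. Therefore $a_n+b_{n+1}\le C\mathcal E_n$ for all $n\ge0$. Both terms are nonnegative, so for $n\ge1$
\[
\E\varphi(x_n)=a_n+b_n\le C(\mathcal E_n+\mathcal E_{n-1}),
\]
which proves \eqref{eq:discrete}.
\end{proof}

\begin{remark}
Take $z=\proj_\Sol(x_0)$. In the interpolation regime $\sigma_\star=G=0$, with $L>0$, the single choice $\gamma=1/(16L)$ gives $\E\,\Delta\varphi(x_n)=\mathcal O(1/n)$ for all $n$. For a deterministic constant stepsize $\gamma$, the bound of \cite{ASSK} decays with the exponent $1-L\gamma/2$ instead.
\end{remark}

Decreasing $\gamma$ in blocks gives the rate $1/\sqrt n$ at all iterations.

\begin{corollary}\label{cor:anytime}
Let Assumption \ref{ass:discrete} hold, let $\dom\psi$ have diameter at most $D$, and let $16L\gamma\le1$. Divide the iterations into consecutive blocks of lengths $4^i$, $i=0,1,\dots$, and use the stepsizes $2^{-i}\gamma U_k$ in block $i$. Then, with a universal constant $C$,
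\[
\E\,\Delta\varphi(x_n)\le\frac C{\sqrt n}\Big(\frac{D^2}\gamma+\gamma(\sigma_\star^2+G^2)+\Delta\varphi(x_0)\Big)\qquad\text{for all }n\ge1 .
\]
\end{corollary}

\begin{proof}
Put $A=D^2/\gamma+\gamma(\sigma_\star^2+G^2)$, and let $\phi_i$ be the expected gap at the start of block $i$. Apply Theorem \ref{thm:discrete} to that block, conditionally on its starting point, with $z=x^\star$. We obtain $\phi_{i+1}\le C(2^{-i}A+4^{-i}\phi_i)$, that is,
\[
2^{i+1}\phi_{i+1}\le2CA+2C\,4^{-i}\,(2^i\phi_i).
\]
The factor $2C4^{-i}$ is at most $1/2$ after a universal number of blocks. Hence $\phi_i\le C'2^{-i}(A+\phi_0)$ for a universal $C'$.

Now suppose that $x_n$ is produced in block $i$, so that $n<4^{i+1}$. Apply Theorem \ref{thm:discrete} conditionally once more, this time with $z$ equal to the starting point of the block. This gives $\E\,\Delta\varphi(x_n)\le C(2\phi_i+2^{-i}A)$, and the result follows.
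\end{proof}

In particular, let $f_\xi=0$, let $\psi$ be the indicator of a compact convex set of diameter $D>0$, and take $\gamma=D/G$ with $G>0$. The last iterate of the stochastic proximal point method then satisfies $\E\,\Delta\varphi(x_n)\le CDG/\sqrt n$ for every $n$, in every dimension.

\section{Conclusions}

We have shown that the objective value of a stochastic subdifferential inclusion can be controlled at each time, without averaging and without regularity of the potential. For constant noise and for sampling noise, the bound has the same order as the bound for the time average. For general bounded Lipschitz noise, it loses a logarithm that no dimension-free estimate can avoid. The same comparison of two speeds gives last-iterate bounds without logarithm for forward--backward methods with uniformly random stepsizes.

Several questions remain. The best constant in front of $\bar\sigma^2$ in Theorem \ref{thm:additive}(b) lies between $1/2$ and $9/16$. Our argument does not apply to general progressively measurable coefficients, since it needs a slowed copy of the dynamics. Finally, we do not know whether Theorem \ref{thm:discrete} holds with a deterministic constant stepsize when the losses are smooth.

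\end{document}
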